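\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}\newcommand{\zero}{\mathbf{0}}
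\newcommand{\E}{\mathbb{E}}
\newcommand{\An}{\mathtt{An}}\newcommand{\De}{\mathtt{De}}
\newcommand{\Fa}{\mathtt{Fa}}\newcommand{\Pa}{\mathtt{Pa}}

\title{Causally Fair Feature Sets:\\ A Complete Criterion and the Cost of Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galhotra, Shanmugam, Sattigeri and Varshney call a set of features causally
fair if the unconstrained Bayes predictor trained on it does not respond to
interventions on the sensitive attributes while the admissible attributes are
held fixed. We determine which sets have this property, for every causal graph
over finite-valued variables, with latent variables allowed. For the classifier
that samples its label from the posterior, we give a criterion that can be
checked in linear time. A set that passes is fair in every model of the graph,
and a set that fails is unfair in almost every model. A set can pass even though
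the predictor relies on proxies of a sensitive attribute, because their effects
cancel exactly. All nonlinear decision rules, including every threshold, share a
second and stricter criterion. We then solve the problem of finding a largest
fair set. With $\ell$ latent variables, the worst-case number of maximal fair
sets is $\Theta(3^\ell)$ under the first criterion and $\Theta(2^\ell)$ under the
second, and we list them in that time up to a polynomial factor. For unbounded
$\ell$, the largest fair subset of $n$ features is NP-hard to approximate within
$n^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

A data engineer who assembles a training table usually has no say in how the
classifier is trained. Galhotra et al.~\cite{galhotra} observed that the engineer
can still enforce fairness, by choosing the columns so that a learner who cares
only about accuracy ends up with a fair classifier. They call a feature set
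\emph{causally fair} when the Bayes predictor on that set is interventionally
fair, in a sense adapted from Salimi et al.~\cite{salimi}, and they ask for the
largest such set.

Their algorithms keep a feature for one of two reasons. Either the sensitive
attributes do not reach it by an inadmissible path, or the Bayes predictor
ignores it. There is a third possibility: the predictor may use several biased
features, and the biases may cancel. Cancellations are normally dismissed by
assuming faithfulness. That assumption does not cover the Bayes predictor, whose
mechanism is a function of all the other mechanisms. Indeed, there are known
examples in which a predictor uses the sensitive attribute to undo the bias of
another input~\cite{kusner,chiappa,ashurst}. \emph{We ask exactly which feature
sets give a causally fair Bayes predictor, and how hard it is to find a largest
one.}

The answer depends on how the posterior probability is turned into a label, and
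there are just two cases (Table~\ref{tab:summary}). To describe them we split the
unselected variables into \emph{blocks}, which are the groups of variables that
the predictor has to infer jointly from its inputs. If the label is sampled from
the posterior, the predictor may use biased inputs to infer a block, provided
that the intervention changes none of the mechanisms attached to that block.
Under a nonlinear rule it may not use biased inputs at all.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Posterior rule & Any nonlinear rule\\
\hline
Fair in every model of the graph & weak criterion & strong criterion\\
Predictor can depend on biased features & yes & no\\
Maximal fair sets with $\ell$ latent variables, worst case
  & $\Theta(3^\ell)$ & $\Theta(2^\ell)$\\
\hline
No latent variables & \multicolumn{2}{c|}{one greatest fair set, common to all rules}\\
Unbounded $\ell$ & \multicolumn{2}{c|}{NP-hard to approximate within $n^{1-\varepsilon}$}\\
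\hline
\end{tabular}
\caption{Summary of the results.}\label{tab:summary}
\end{table}

The main difficulty is to show that no further cancellations exist. Completeness
of d-separation does not give this, since the cancellations that do exist are
themselves invisible to d-separation. We treat the disparity as a rational
function of the model parameters and show that an offending block gives it a pole
that no other term can remove.

The paper makes the following contributions.
\begin{itemize}
\item We give a sound and generically complete criterion for fairness under the
posterior rule (Theorem~\ref{thm:weak}). It holds for all finite state spaces,
including binary ones.
\item We show that all nonlinear rules have the same fair sets, and we
characterize them (Theorem~\ref{thm:strong}).
\item We give an algorithm, \texttt{ColorSel}, that lists all maximal fair sets.
Its cost is exponential only in the number of latent variables, and the base of
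the exponential is optimal for listing (Theorem~\ref{thm:list}).
\item We show that the largest fair set is hard to approximate even when the
graph is known (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Preliminaries}

We write variables in upper case, their values in lower case, and sets of either
in bold.

\subsection{Causal DAGs}

Let $G$ be a directed acyclic graph whose vertex set $\bV$ is the disjoint union
of the sensitive attributes $\bS$, the admissible attributes $\bA$, the candidate
features $\bX$, the latent variables $\bL$ and a binary target $Y$. Put
$n=|\bX|$ and $\ell=|\bL|$. As in~\cite{galhotra}, $Y$ has no children. We place
no other restriction on $G$. Each variable has a fixed finite state space with at
least two states, two of which are named $0$ and $1$.

The parents of $V$ are $\Pa(V)$, and its \emph{family} is
$\Fa(V)=\{V\}\cup\Pa(V)$. Directed paths may have length zero, so the ancestors
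$\An(\cdot)$ and descendants $\De(\cdot)$ of a set include the set. A path
\emph{avoids} a set if none of its vertices is in the set.

\smallskip\noindent\textbf{Models.} A \emph{model} $\theta$ gives each vertex $V$
a strictly positive table $\theta_V$ of conditional probabilities given $\Pa(V)$.
The observational distribution $P$ is the product of the tables. We take the
entries for the states $v\neq0$ as free parameters, so the models form an open
subset of a Euclidean space. ``Almost every model'' refers to Lebesgue measure on
this set.

\smallskip\noindent\textbf{Interventions.} The distribution $P_{\bs,\ba}$ under
$\texttt{do}(\bS=\bs,\bA=\ba)$ is obtained by replacing the tables of
$\bS\cup\bA$ with point masses~\cite{pearl}. Its expectation is $\E_{\bs,\ba}$.

\smallskip\noindent\textbf{Tainted variables.} A vertex is \emph{tainted} if a
directed path from $\bS$ to it avoids $\bA$. Let $\bD$ be the set of tainted
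vertices, so $\bS\subseteq\bD$ and $\bA\cap\bD=\emptyset$. We use two facts.
\begin{itemize}
\item[(T1)] A child of a tainted vertex is tainted or admissible.
\item[(T2)] The joint law of the untainted variables under $P_{\bs,\ba}$ does not
depend on $\bs$.
\end{itemize}
The first is immediate. The second follows because each untainted variable is
either fixed by $\ba$ or drawn from its own table given untainted parents.

A \emph{mediator} is a vertex on a directed path from $\bS$ to $Y$ that avoids
$\bA$, endpoints included. The set of mediators is $\bM\subseteq\bD$.

\subsection{Causal Fairness}

Let $\bT\subseteq\bX\cup\bS$ be a set of selected inputs. Throughout the paper,
\[
\bW=\bA\cup\bT,\qquad r(\bw)=P(Y=1\mid\bW=\bw).
\]
A \emph{decision rule} is a Borel function $g:(0,1)\to[0,1]$. The classifier
outputs $1$ with probability $g(r(\bW))$. The score $r$ is learned from $P$ and
stays the same under interventions \cite[Assumption~2]{galhotra}.

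The \emph{posterior rule} is $g(x)=x$. It samples the label from the posterior,
and its fairness is the same as fairness of the mean score. A rule is
\emph{nonlinear} if it is not almost everywhere equal to an affine function.
Every threshold in $(0,1)$ is nonlinear, including the threshold $1/2$ that
minimizes classification error.

\begin{definition}[after {\cite[Definitions 1 and 2]{galhotra}}]
The set $\bT$ is \emph{$g$-fair in the model $\theta$} if, for every $\ba$, the
number $\E_{\bs,\ba}\,g(r(\bW))$ does not depend on $\bs$. It is
\emph{$g$-fair in $G$} if it is $g$-fair in every model.
\end{definition}

\section{Problem Statement}\label{sec:problem}

We study two problems. The second is Problem~1 of~\cite{galhotra}, posed for a
given graph.

\begin{problem}\label{prob:decide}
Given $G$, $g$ and $\bT\subseteq\bX\cup\bS$, decide whether $\bT$ is $g$-fair
in $G$.
\end{problem}

\begin{problem}\label{prob:select}
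Given $G$ and $g$, find a largest $\bT\subseteq\bX$ that is $g$-fair in $G$.
\end{problem}

For the posterior rule, Theorem~\ref{thm:weak} shows that little is lost by
asking for fairness in every model: almost every single model has exactly the
same fair sets. Remark~\ref{rem:obs} explains why the graph is part of the input.

\smallskip\noindent\textbf{Problem intuition.} Consider
\[
G_1:\qquad S\to X_1\to X_2\leftarrow L\to Y,
\]
with $L$ latent and $\bA=\emptyset$. One may think of $L$ as ability, $X_1$ as
access to coaching and $X_2$ as a test score. Both features are tainted, and the
score on $\{X_1,X_2\}$ in general depends on both. Yet in every model
\[
\E_{s}\,r(X_1,X_2)
=\sum_{x_1}P(x_1\mid s)\sum_{x_2}P(x_2\mid x_1)\,P(Y=1\mid x_1,x_2)
=P(Y=1),
\]
because the inner sum is $P(Y=1\mid x_1)$ and $Y$ is independent of $X_1$. So
under the posterior rule $X_2$ can be added to $\{X_1\}$, although it generically
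meets none of the three conditions of \cite[Theorem~1]{galhotra}.

The gain can be as large as possible. Let all variables be binary, let $L$ be
uniform, and let $X_2=X_1\oplus L$ and $Y=L$, each flipped with probability
$\delta$. The fair classifier on $\{X_1,X_2\}$ has accuracy tending to $1$ as
$\delta\to0$, while every classifier that omits $X_2$ has accuracy $1/2$.

\section{Solution Approach}

Section~\ref{sec:criteria} states the two criteria and applies them to examples.
Section~\ref{sec:analysis} proves that they solve Problem~\ref{prob:decide}.
Sections~\ref{sec:select} and~\ref{sec:hard} treat Problem~\ref{prob:select}.

\subsection{The Criteria}\label{sec:criteria}

Take the subgraph of $G$ induced by $\An(\bW)$ and delete every edge whose tail
is in $\bW$. For each connected component $\bK^+$ of the result that has at least
one edge, call $\bK=\bK^+\setminus\bW$ a \emph{block}, and call
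\[
\partial\bK=\bW\cap\bigcup_{V\in\bK^+}\Fa(V)
\]
its \emph{boundary}. The blocks partition $\An(\bW)\setminus\bW$, and two further
facts follow from the definition.
\begin{itemize}
\item[(B1)] If $V\in\An(\bW)$ and $\Fa(V)$ meets the block $\bK$, then
$V\in\bK^+$ and $\Fa(V)\subseteq\bK\cup\partial\bK$. Conversely, the family of
each $V\in\bK^+$ meets $\bK$.
\item[(B2)] Each $V\in\bK^+$ has an \emph{exit path}: a directed path inside
$\bK^+$ that starts at $V$ and whose last vertex is its only vertex in $\bW$.
\end{itemize}
A vertex \emph{feeds} $Y$ if a directed path from it to $Y$ avoids $\bW$. A block
$\bK$ is
\begin{itemize}
\item \emph{feeding} if one of its vertices feeds $Y$;
\item \emph{disturbed} if $\bK^+$ contains a vertex of $\bS\cup\bA$;
\item \emph{clean} if $\partial\bK$ contains no tainted vertex.
\end{itemize}

\begin{definition}
The set $\bT$ satisfies the \emph{weak criterion} if it contains no mediator and
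every disturbed feeding block is clean. It satisfies the \emph{strong criterion}
if it contains no mediator and every feeding block is clean.
\end{definition}

In the following examples $\bT=\{X_1,X_2\}$ unless stated otherwise.
\begin{enumerate}
\item In $G_1$ the block $\{S\}$ is not feeding. The block $\{L\}$ is feeding,
undisturbed and not clean. The weak criterion holds and the strong one fails. For
$\bT=\{X_2\}$ the only block is $\{S,X_1,L\}$ and both criteria fail. Thus
removing a biased feature can destroy fairness.
\item Let $G_2$ be $G_1$ with an admissible $A$ and the edges $X_2\to A\to Y$.
The weak criterion still holds, although $S$ and $Y$ are now d-connected both
marginally and given $A$.
\item Let $G_3$ be $G_1$ with the edge $A\to L$, and let $G_4$ be $G_1$ with the
edge $L\to A$. The weak criterion holds in $G_3$. It fails in $G_4$, where
$\{L\}$ is disturbed. So an admissible attribute can spoil the cancellation
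without being an effect of $S$ or a cause of $Y$.
\item Let $G_5$ be $S\to X_1\leftarrow L_1\to X_2\leftarrow L_2\to Y$. Each of
$\{X_1\}$ and $\{X_2\}$ satisfies the strong criterion. Their union has the
single block $\{S,L_1,L_2\}$ and fails the weak criterion.
\end{enumerate}

\subsection{Theoretical Analysis}\label{sec:analysis}

We first prove that the criteria are sufficient. For a block $\bK$, a value $\bk$
of $\bK$ and a value $\bb$ of $\partial\bK$, let $\psi_\bK(\bk,\bb)$ be the
product of the tables $\theta_V$, $V\in\bK^+$, evaluated at $(\bk,\bb)$. Put
\[
Z_\bK(\bb)=\sum_{\bk}\psi_\bK(\bk,\bb),\qquad
q_\bK(\bk\mid\bb)=\frac{\psi_\bK(\bk,\bb)}{Z_\bK(\bb)}.
\]

\begin{lemma}\label{lem:factor}
Under $P$, given $\bW=\bw$, the blocks are independent and $\bK$ has law
$q_\bK(\cdot\mid\bw_{\partial\bK})$. Under $P_{\bs,\ba}$, given a value $\bw$ of
positive probability, the blocks are independent and each undisturbed block has
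this same law.
\end{lemma}
\begin{proof}
The marginal of $P$ on $\An(\bW)$ is the product of the tables of $\An(\bW)$. By
(B1), this is $\prod_\bK\psi_\bK$ times a function of $\bw$. The same holds for
$P_{\bs,\ba}$ after the tables of $\bS\cup\bA$ are replaced. The replacement
does not change $\psi_\bK$ when $\bK$ is undisturbed.
\end{proof}

\begin{lemma}\label{lem:mediator}
If $\bT\cap\bM=\emptyset$, then every mediator feeds $Y$, and every mediator in
$\An(\bW)$ lies in a disturbed feeding block.
\end{lemma}
\begin{proof}
A mediator $V$ lies on a directed path from $\bS$ to $Y$ that consists of
mediators. This path avoids $\bW$, so $V$ feeds $Y$. If $V\in\An(\bW)$, the part
of the path from $\bS$ to $V$ lies in $\An(\bW)\setminus\bW$ and hence in one
block.
\end{proof}

\begin{lemma}\label{lem:sound}
In every model the following hold.
\begin{enumerate}
\item[(a)] Under the strong criterion, $r(\bw)$ depends only on the untainted
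coordinates of $\bw$.
\item[(b)] Under the weak criterion, $\E_{\bs,\ba}\,r(\bW)$ does not depend on
$\bs$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bR$ be the set of vertices of $\An(\bW)$ with a child in
$\An(Y)\setminus\An(\bW)$. Since $Y\notin\An(\bW)$, we have
$P(Y=1\mid\An(\bW))=f(\bR)$ for some function $f$, and so
\begin{equation}\label{eq:score}
r(\bw)=\E[f(\bR)\mid\bW=\bw].
\end{equation}
Each vertex of $\bR$ has a directed path to $Y$ whose later vertices are outside
$\An(\bW)$. Hence every block that meets $\bR$ is feeding, and every tainted
vertex of $\bR$ is a mediator. By Lemma~\ref{lem:mediator}, under either
criterion a vertex of $\bR$ that lies in $\bW$ or in an undisturbed block is
untainted.

(a) By \eqref{eq:score} and Lemma~\ref{lem:factor}, $r$ depends only on
$\bR\cap\bW$ and on the boundaries of the blocks that meet $\bR$. All these
vertices are untainted.

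(b) Draw the variables $\An(\bW)$ from $P_{\bs,\ba}$. Then redraw each disturbed
block $\bK$ independently from $q_\bK(\cdot\mid\bw_{\partial\bK})$, where $\bw$
is the value drawn for $\bW$. Let $\widetilde\bR$ be the resulting value of
$\bR$. By Lemma~\ref{lem:factor}, given $\bW=\bw$ the modified sample has law
$P(\cdot\mid\bw)$. So \eqref{eq:score} gives
\[
\E_{\bs,\ba}\,r(\bW)=\E f(\widetilde\bR).
\]
The coordinates of $\widetilde\bR$ that were not redrawn are untainted. The
others belong to disturbed feeding blocks. These blocks are clean, so they were
redrawn from fixed kernels applied to untainted variables. By (T2), the law of
$\widetilde\bR$ does not depend on $\bs$.
\end{proof}

For necessity we work in the ring of real polynomials in the free parameters.
The \emph{degree in $\theta_V$} of a polynomial is its total degree in the
parameters of that table. This degree is additive under products. An identity
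between polynomials remains true for tables with zero entries, so we may test it
on deterministic tables. A \emph{uniform} table ignores the parents and gives all
states the same probability.

\begin{lemma}\label{lem:irreducible}
Fix a block $\bK$ and a vertex $H\in\bK$. Write $Z=Z_\bK$, and let $N(\bb)$ be the
sum of $\psi_\bK(\bk,\bb)$ over those $\bk$ in which $H=1$. For all values
$\bb\neq\bb'$ of $\partial\bK$:
\begin{enumerate}
\item[(a)] $Z(\bb)$ is irreducible and has degree one in $\theta_V$ for every
$V\in\bK^+$;
\item[(b)] $Z(\bb)$ and $Z(\bb')$ are not proportional;
\item[(c)] $Z(\bb)$ does not divide $N(\bb)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both $Z(\bb)$ and $N(\bb)$ have degree at most one in each table of $\bK^+$ and
involve no other table. Moreover, $Z(\bb)$ is the probability that
$\bK^+\cap\bW$ agrees with $\bb$ when $\bK^+$ is generated from its tables with
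$\partial\bK\setminus\bK^+$ held at $\bb$.

We use the following specialization. Let $V=V_0\to\dots\to V_m$ be an exit path.
To \emph{wire} it, choose a state $v^*$ of $V$ and deterministic tables for
$V_1,\dots,V_m$, each depending only on its predecessor, so that $V_m$ agrees
with $\bb$ exactly when $V=v^*$. If $m=0$, take $v^*=\bb_V$. This is possible
because every variable has at least two states.

(a) Let $U\to V$ be an edge with $U\in\bK$ and $V\in\bK^+$. Wire an exit path of
$V$. By acyclicity it does not contain $U$. Let $U$ ignore its parents and equal
$1$ with probability $x$ and $0$ otherwise. Let $V$ equal $v^*$ with probability
$y$ if $U=1$ and with probability $z$ if $U\ne1$, and let it take one fixed other
state with the remaining probability. Make all other tables uniform. Then
\[
Z(\bb)=\kappa\,\bigl(xy+(1-x)z\bigr)
\]
for a constant $\kappa>0$. So $Z(\bb)$ involves both $\theta_U$ and $\theta_V$.
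By the definition of a block, the edges considered here connect all of $\bK^+$.
This proves the claim about degrees.

Suppose $Z(\bb)=FF'$. Since degrees add, each table of $\bK^+$ occurs in exactly
one factor, and no other table occurs. The polynomial $xy+(1-x)z$ is not a
polynomial in $x$ times a polynomial in $(y,z)$. So $\theta_U$ and $\theta_V$
occur in the same factor. By connectivity all tables occur in the same factor,
and the other factor is constant.

(b) With uniform tables $Z(\bb)=Z(\bb')>0$, so proportional polynomials would be
equal. It suffices to find tables with $Z(\bb)>0=Z(\bb')$. If $\bb$ and $\bb'$
differ at some $V\in\bK^+$, let $V$ be the constant $\bb_V$ and make the other
tables uniform. Otherwise they agree on $\bK^+\cap\bW$ and differ at a parent
$U\notin\bK^+$ of some $V\in\bK^+$. Wire an exit path of $V$, let $V=v^*$ exactly
when $U=\bb_U$, and make the other tables uniform.

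(c) By (a) and the degree bounds, a polynomial quotient $N(\bb)/Z(\bb)$ would be
constant. Let $H$ be constant and all other tables uniform. The quotient is $1$
if $H=1$ and $0$ if $H=0$.
\end{proof}

The next lemma turns a violation of a criterion into a family of unfair scores.
Let $\one$ and $\zero$ be the values of $\bS$ with all coordinates $1$ and all
coordinates $0$, and fix any $\ba$.

\begin{lemma}\label{lem:witness}
Suppose that $j=1$ and the weak criterion fails, or that $j=2$ and the strong
criterion fails. Then there are positive tables for $\bV\setminus\{Y\}$, a
function $p(\bw)\in[0,1]$ and a number $\beta>0$ such that:
\begin{enumerate}
\item[(i)] $\E_{\one,\ba}\,p(\bW)^j\neq\E_{\zero,\ba}\,p(\bW)^j$;
\item[(ii)] whenever $0<x<1$ and $|h|<\beta\min(x,1-x)$, some positive table for
$Y$ gives $r=x+hp$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that $V$ is a \emph{noisy copy} of its parent $U$ if $V$ ignores its other
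parents, equals $1$ with probability $3/4$ when $U=1$ and $1/4$ when $U\ne1$, and
gives its other states equal probability. At the end of a chain of $m\ge0$ noisy
copies of $U$, the probability of the state $1$ is a constant in $[0,1)$ plus
$2^{-m}[U=1]$, where brackets denote an indicator.

\emph{Case 1: $\bT$ contains a mediator.} Take a directed path from $\bS$ to $Y$
that avoids $\bA$ and meets $\bT$. Let $H$ be its last vertex in $\bT$. Shorten
the path so that it starts at the last sensitive vertex at or before $H$. Make
each interior vertex a noisy copy of its predecessor, and make all other tables
of $\bV\setminus\{Y\}$ uniform. Let $p=[H=1]$. Then $p^j=p$ and
$P_{\one,\ba}(H=1)>P_{\zero,\ba}(H=1)$, which gives (i).

\emph{Case 2: some feeding block $\bK$ is not clean, and $\bK$ is disturbed if
$j=1$.} Take a directed path from $\bK$ to $Y$ that avoids $\bW$, and let $H$ be
its last vertex in $\An(\bW)$. The path up to $H$ lies in
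$\An(\bW)\setminus\bW$, so $H\in\bK$. Make each vertex strictly between $H$ and
$Y$ a noisy copy of its predecessor. Make the other tables outside
$\An(\bW)\cup\{Y\}$ uniform. With the notation of Lemma~\ref{lem:irreducible},
put
\[
p(\bw)=P(H=1\mid\bw)=N(\bb)/Z(\bb),\qquad\bb=\bw_{\partial\bK}.
\]
It remains to choose the tables of $\An(\bW)$. Let
\[
\Delta(\bb)=P_{\one,\ba}(\partial\bK=\bb)-P_{\zero,\ba}(\partial\bK=\bb).
\]
This is a polynomial in the tables of $\An(\bW)$. It has degree at most one in
each table and degree zero in the tables of $\bS\cup\bA$.

Some $\Delta(\bb)$ is not the zero polynomial. Indeed, $\partial\bK$ contains a
tainted vertex $U$. Noisy copies along a shortest directed path from $\bS$ to $U$
that avoids $\bA$ give $P_{\one,\ba}(U=1)\ne P_{\zero,\ba}(U=1)$.

The difference of the two sides of (i) is the rational function
\begin{equation}\label{eq:poles}
\sum_{\bb}\Delta(\bb)\,\frac{N(\bb)^j}{Z(\bb)^j}.
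\end{equation}
Suppose it vanishes identically, and fix $\bb$ with $\Delta(\bb)\ne0$. Clearing
denominators shows that $Z(\bb)^j$ divides
\[
\Delta(\bb)\,N(\bb)^j\prod_{\bb'\neq\bb}Z(\bb')^j.
\]
By Lemma~\ref{lem:irreducible} and unique factorization, $Z(\bb)^j$ divides
$\Delta(\bb)$. For $j=2$ this is impossible, since $Z(\bb)^2$ has degree two in
each table of $\bK^+$. For $j=1$ the block is disturbed, so $Z(\bb)$ has degree
one in a table of $\bS\cup\bA$, and it is again impossible. Hence
\eqref{eq:poles} is a nonzero rational function. The positive tables form an open
set, so it is nonzero for some of them. This gives (i).

In both cases let $Q$ be the predecessor of $Y$ on the chosen path. Then
$P(Q=1\mid\bw)=\alpha+\beta p(\bw)$ for constants $\alpha\in[0,1)$ and
$\beta>0$. Let $Y$ equal $1$ with probability
$x+h\,([Q=1]-\alpha)/\beta$. This lies in $(0,1)$ in the stated range and gives
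(ii).
\end{proof}

We can now solve Problem~\ref{prob:decide}.

\begin{theorem}\label{thm:weak}
Consider the posterior rule. If $\bT$ satisfies the weak criterion, it is fair in
every model. Otherwise it is unfair in almost every model.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:sound}(b). For the second,
$\E_{\one,\ba}\,r-\E_{\zero,\ba}\,r$ is a rational function of $\theta$ whose
denominator is positive on all models. Apply Lemma~\ref{lem:witness} with $j=1$,
$x=1/2$ and a small $h\neq0$. This gives a model at which the function is
nonzero. Its numerator is therefore a nonzero polynomial, whose zero set has
measure zero.
\end{proof}

\begin{theorem}\label{thm:strong}
For each nonlinear rule $g$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\bT$ is $g$-fair in $G$.
\item[(b)] $\bT$ satisfies the strong criterion.
\item[(c)] In every model, $Y$ is independent of $\bT\cap\bD$ given
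$\bW\setminus\bD$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sound}(a) shows that (b) implies (c), and (T2) shows that (c)
implies (a). Suppose (a) holds and (b) fails. Apply Lemma~\ref{lem:witness} with
$j=2$. Let $p_1,\dots,p_m$ be the values of $p$, and let
$\mu_i=P_{\one,\ba}(p=p_i)-P_{\zero,\ba}(p=p_i)$. These numbers do not depend on
the table of $Y$, and $\sum_i\mu_ip_i^2\ne0$. By (a),
\[
\sum_i\mu_i\,g(x+hp_i)=0\qquad\text{whenever }|h|<\beta\min(x,1-x).
\]
Let $\varphi$ be a smooth function with compact support in $(0,1)$. Multiply by
$\varphi(x)$ and integrate. For all sufficiently small $|h|$ we get
\[
\int_0^1 g(u)\sum_i\mu_i\,\varphi(u-hp_i)\,du=0.
\]
Since $g$ is bounded, we may differentiate twice in $h$ under the integral. At
$h=0$ this gives $\bigl(\sum_i\mu_ip_i^2\bigr)\int g\varphi''=0$. So $g''=0$ as a
distribution on $(0,1)$, and $g$ is almost everywhere affine, a contradiction.
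\end{proof}

Theorem~\ref{thm:strong} cannot be strengthened to unfairness in almost every
model. A threshold classifier is constant, and hence fair, on the open set of
models in which $Y=1$ is always unlikely enough.

When the label itself is biased, the criteria take a simple form.

\begin{corollary}
Suppose every sensitive attribute has a directed path to $Y$ that avoids $\bA$.
Under the posterior rule or a nonlinear rule, $\bT$ is fair in $G$ if and only if
it contains no tainted vertex.
\end{corollary}
\begin{proof}
Sufficiency is (T2). Conversely, suppose $\bT$ satisfies the weak criterion and
meets $\bD$. Take a directed path from some $S\in\bS$ to $\bT$ that avoids $\bA$,
and stop it at its first vertex $U$ in $\bT$. Since $S$ is a mediator, $S\ne U$,
and by Lemma~\ref{lem:mediator} it lies in a disturbed feeding block. The
boundary of this block contains the tainted vertex $U$, a contradiction.
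\end{proof}

\begin{remark}\label{rem:obs}
The observational distribution does not determine fairness under the posterior
rule. Take a model of $G_4$ in which $\{X_1,X_2\}$ is unfair. Rewriting
$P(l)P(a\mid l)$ as $P(a)P(l\mid a)$ gives a model of $G_3$ with the same joint
distribution on all variables, including $L$. In that model the set is fair.
\end{remark}

\noindent\textbf{Complexity.} The sets $\bD$, $\bM$ and $\An(\bW)$, the blocks,
and the vertices that feed $Y$ are found by a constant number of graph searches.
One more pass over the edges classifies the blocks. Both criteria are therefore
decided in time linear in the size of $G$.

\subsection{Listing the Maximal Fair Sets}\label{sec:select}

From now on $\bT\subseteq\bX$. Fix one of the two criteria and call a set
\emph{fair} if it satisfies that criterion. Put $c=3$ for the weak criterion and
$c=2$ for the strong one. The empty set is always fair.

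Lemma~3 of~\cite{galhotra} states that fair sets are closed under union, and
Lemma~4 there deduces that the largest one is unique. The graph $G_5$ shows that
closure fails: the predictor on $\{X_1\}$ ignores $X_1$, but the predictor on
$\{X_1,X_2\}$ uses it. This remains a counterexample when $L_1$ and $L_2$ are
observed features. We show that uniqueness nevertheless holds when there are no
latent variables, and we determine how far it fails otherwise.

A block can be harmless for three reasons, which we record as colors. Color $1$
means clean, color $2$ means not feeding, and color $3$ means undisturbed. Only
the weak criterion allows color $3$. \texttt{ColorSel} (Algorithm~\ref{alg})
guesses the color of each latent variable. It discards the features that would
taint a boundary of color $1$ or join blocks of different colors. The point of
the analysis is that no guess is needed for the features or the sensitive
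attributes.

\begin{algorithm}[h]
\caption{\texttt{ColorSel}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the graph $G$ and the number $c\in\{2,3\}$
\For{each map $\sigma:\bL\to\{1,\dots,c\}$}
  \State $\bB\gets\bM$
  \Repeat
    \For{each $V\in\An(\bA)$ whose family meets $\bB\cup\sigma^{-1}(1)$}
      \State $\bB\gets\bB\cup(\Fa(V)\cap\bD)$\label{line:close}
    \EndFor
  \Until{$\bB$ no longer changes}
  \State give color $1$ to $\bB$, color $2$ to $\bS\setminus\bB$, and color
         $\sigma(L)$ to each $L\in\bL\setminus\bB$
  \State $\bC\gets\{V\notin\An(\bA):\Fa(V)\text{ contains two different colors}\}$
  \State $\bC\gets\bC\cup\{V\in\bD\setminus\An(\bA):\Fa(V)\text{ contains color }1\}$
  \State $\bT_\sigma\gets\bX\setminus(\bB\cup\De(\bC))$
  \If{$\bT_\sigma$ is fair} output $\bT_\sigma$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cover}
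Every fair set is contained in a set output by \texttt{ColorSel}.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:list}
\leavevmode
\begin{enumerate}
\item[(a)] There are at most $c^\ell$ inclusion-maximal fair sets. They can be
listed, and Problem~\ref{prob:select} solved, in time $c^\ell|\bV|^{O(1)}$. The
list may also contain fair sets that are not maximal.
\item[(b)] If $\ell=0$, one set satisfies the strong criterion and contains every
set that satisfies the weak criterion.
\item[(c)] For each $\ell\ge2$, some graph with $\ell$ latent variables and
$O(\ell)$ vertices has at least $c^{\ell-2}$ fair sets of maximum size.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Each of the $c^\ell$ rounds takes polynomial time and outputs at most one
set. Every output is fair, so by Lemma~\ref{lem:cover} every maximal fair set is
an output.

(b) There is only one map $\sigma$, and $\bT_\sigma$ does not depend on $c$.
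Lemma~\ref{lem:cover} with $c=2$, applied to the empty set, shows that
$\bT_\sigma$ satisfies the strong criterion. With $c=3$ it gives the containment.

(c) Take one sensitive attribute $S$, one admissible attribute $A$, a feature
$X_0$, and latent variables $H,H',L_1,\dots,L_{\ell-2}$. Include the edges
$S\to X_0$, $H\to A$, $H\to Y$ and $H'\to Y$. For $1\le i\le\ell-2$ add three
features with
\[
\Pa(X_i)=\{L_i,H\},\qquad\Pa(X_i')=\{L_i,S\},\qquad\Pa(X_i'')=\{L_i,H',X_0\}.
\]
There are no mediators. Selecting two features of one triple puts two of
$H,S,H'$ in the block of $L_i$. That block is disturbed because it contains $H$
or $S$, and feeding because it contains $H$ or $H'$. Its boundary contains the
tainted feature $X_i'$ or $X_i''$. So a fair set has at most $\ell-1$ elements.

Now select $X_0$ and exactly one feature of each triple. The block of $H$ is
clean and the block of $S$ is not feeding. If some $X_i''$ is selected there is
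one more block, that of $H'$, and it is undisturbed. So all $3^{\ell-2}$ choices
satisfy the weak criterion, and the $2^{\ell-2}$ choices without any $X_i''$
satisfy the strong criterion.
\end{proof}

\begin{remark}
Adding features never increases the Bayes risk. So for any model and any loss,
the output of \texttt{ColorSel} also contains a set of least Bayes risk among the
fair sets.
\end{remark}

\subsection{Hardness of Selection}\label{sec:hard}

We use Zuckerman's theorem~\cite{zuckerman}, stated for complement graphs. For
every $\delta>0$, it is NP-hard to approximate the maximum independent set of a
graph on $m$ vertices within a factor $m^{1-\delta}$. The tuples in the reduction
below play the role of the usual graph-product amplification.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$, and let $g$ be the posterior rule or a nonlinear rule.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates
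Problem~\ref{prob:select} within a factor $n^{1-\varepsilon}$. This holds even
with $\bA=\emptyset$ and a single sensitive attribute that has no parents.
\end{theorem}
\begin{proof}
Let $\Gamma$ be a simple graph on $[m]$, with $m\geq9$ and independence number
$\alpha$. Put $d=\lceil4/\varepsilon\rceil$. The features are $X_i$ and $X_i'$
for $i\in[m]$, and $X_\tau$ for $\tau\in[m]^d$. The latent variables are $L_0$
and one $L_{ij}$ for each ordered pair of adjacent vertices of $\Gamma$. The
edges are
\[
L_0\to Y,\qquad L_0\to X_i,\qquad S\to X_i',\qquad X_i\leftarrow L_{ij}\to X_j',
\]
together with $X_i\to X_\tau\leftarrow X_i'$ whenever $i$ occurs in $\tau$. There
are no mediators, and $n=m^d+2m\le3m^d$.

Let $J$ be a nonempty independent set. Select $X_i$ and $X_i'$ for $i\in J$, and
$X_\tau$ for $\tau\in J^d$. The sets $\{L_0\}\cup\{L_{ij}:i\in J\}$ and
$\{S\}\cup\{L_{ij}:j\in J\}$ are disjoint because $J$ is independent, and they
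are the two blocks. The first is clean and the second is not feeding. So the
strong criterion holds, and the optimum is at least $\alpha^d$.

Conversely, let $\bT$ satisfy the weak criterion. Let $J$ be the set of indices
that occur in some $\tau$ with $X_\tau\in\bT$. Suppose $i,j\in J$ are adjacent.
Then $X_i,X_j'\in\An(\bT)$, so $L_0$, $L_{ij}$ and $S$ lie in one block, which is
disturbed and feeding. Its boundary contains $X_j'$ if that feature is selected,
and a selected child $X_\tau$ of $X_j'$ otherwise. Both are tainted, a
contradiction. So $J$ is independent. Replace $J$ by a single vertex if it is
empty. Then $|\bT|\le|J|^d+2m\le3m|J|^d$.

If $|\bT|\ge\alpha^d/n^{1-\varepsilon}$, it follows that
\[
(\alpha/|J|)^d\le3m\,(3m^d)^{1-\varepsilon}\le m^{2+d(1-\varepsilon)}.
\]
Hence $\alpha/|J|\le m^{1-\varepsilon/2}$, and Zuckerman's theorem applies.
\end{proof}

\section{Related Work}

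The definition of a causally fair feature set and the selection problem are due
to Galhotra et al.~\cite{galhotra}. Their algorithms work from conditional
independence tests without the graph, and our results do not replace those
algorithms. Condition (c) of Theorem~\ref{thm:strong} is a joint form of their
two reasons for keeping a feature. The theorem shows that this joint form is
exact for nonlinear rules. That untainted inputs are safe is
standard~\cite{kusner,kilbertus,salimi}. Later work selects such inputs using
Markov blankets~\cite{ling} or partially known graphs~\cite{zuo}.

The closest work on graphical conditions is by Ashurst et al.~\cite{ashurst}.
They ask when an optimal predictor can have a larger observational disparity than
the label. For arbitrary losses they give a complete criterion in terms of the
features that the predictor needs. Theorem~\ref{thm:strong} is an interventional
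counterpart that holds for each fixed nonlinear rule. For losses minimized by the
posterior mean they prove one direction only, using iterated expectations, and
they note that thresholding can break the guarantee. Their result generalizes
linear examples of Kusner et al.~\cite{kusner} and Chiappa and
Isaac~\cite{chiappa}, and our graph $G_1$ is a variant of those examples.
Lemma~\ref{lem:sound}(b) applies the same idea one block at a time and allows
interventions on admissible attributes. Their disparity measure differs from
ours, so Theorem~\ref{thm:weak} is not literally the converse of their result.

Ple\v{c}ko and Bareinboim~\cite{plecko} show that, in their standard fairness
model, the score built from all covariates has the same direct, indirect and
spurious effects as the label. They also isolate the extra disparity caused by
thresholding. Anthis and Veitch~\cite{anthis} give conditions under which a
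counterfactually fair predictor is optimal in an unbiased target distribution.
Kilbertus et al.~\cite{kilbertus} show that observational criteria cannot detect
unresolved discrimination by a Bayes predictor, and Remark~\ref{rem:obs} is a
statement of the same kind. We know of no earlier necessary and sufficient
condition for interventional fairness of the posterior in a general graph.

Our blocks are a version of the c-components of Tian and Pearl~\cite{tian}. The
identity behind $G_2$ is of the kind found by Verma and Pearl~\cite{verma}.
Passing from one witness to almost every model through a nonzero polynomial
follows Meek~\cite{meek}. The new step is the divisibility argument of
Lemmas~\ref{lem:irreducible} and~\ref{lem:witness}, which produces the witness.

\section{Conclusion}

We have characterized the feature sets whose Bayes predictor is causally fair.
The posterior rule can use biased features to infer blocks that the intervention
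leaves undisturbed, and no nonlinear rule can do so in every model. Without
latent variables there is a single greatest fair set. With $\ell$ of them there
can be $\Theta(3^\ell)$ or $\Theta(2^\ell)$ maximal sets, and in general the
largest is hard to approximate. These results concern finite state spaces, exact
posteriors and a known graph. It remains open to bound the disparity when the
posterior is estimated, or when a block is only weakly disturbed.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $\bT\subseteq\bX$ be fair and let $\bW=\bA\cup\bT$. We give each $V\notin\bW$
a \emph{type} $\chi(V)\in\{1,\dots,c\}$. If $V$ lies in a block $\bK$, put
\[
\chi(V)=
\begin{cases}
2&\text{if $\bK$ is not feeding,}\\
3&\text{if $c=3$ and $\bK$ is feeding and undisturbed,}\\
1&\text{otherwise.}
\end{cases}
\]
If $V\notin\An(\bW)$, put $\chi(V)=1$ when $V$ feeds $Y$ and $\chi(V)=2$
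otherwise. No vertex of type $2$ feeds $Y$, and no sensitive vertex has type $3$.
Since $\bT$ is fair, blocks of type $1$ are clean. With (B1), this gives:
\begin{itemize}
\item[($*$)] If $V\in\An(\bW)$ and $\Fa(V)$ contains a vertex of type $1$, then
every tainted member of $\Fa(V)$ is outside $\bW$ and has type $1$.
\end{itemize}
Let $\sigma$ be the restriction of $\chi$ to $\bL$, and consider the round of
\texttt{ColorSel} for $\sigma$. We show that $\bT\subseteq\bT_\sigma$ and that
$\bT_\sigma$ is fair.

\smallskip\noindent\textbf{Step 1: colors and types.} By
Lemma~\ref{lem:mediator}, every mediator is outside $\bW$ and has type $1$. Since
$\An(\bA)\subseteq\An(\bW)$, induction with ($*$) shows the same for every vertex
added to $\bB$. So all colored vertices are outside $\bW$, and color equals type
except possibly on $\bS\setminus\bB$. We deduce:
\begin{itemize}
\item[($**$)] If $V\in\An(\bW)$ and $\Fa(V)$ contains two different colors, then
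it contains a vertex of $\bS\setminus\bB$ and a vertex of color $1$.
\end{itemize}
Indeed, by (B1) the colored members of $\Fa(V)$ have a common type. The color of
one of them differs from this type. That member is in $\bS\setminus\bB$ and has
color $2$. Its type is neither $2$ nor $3$, so the common type is $1$. Some other
member has a color different from $2$. It is not in $\bS\setminus\bB$, so its
color equals its type, which is $1$.

\smallskip\noindent\textbf{Step 2: $\bT\subseteq\bT_\sigma$.} We know that
$\bT\cap\bB=\emptyset$, so it suffices to show that $\bC$ does not meet
$\An(\bW)$. Suppose $V\in\bC\cap\An(\bW)$. Then $V\notin\An(\bA)$. Also $V$ is
tainted and its family contains color $1$. This holds either by the second clause
in the definition of $\bC$, or by the first clause together with ($**$) and (T1).
A vertex of color $1$ has type $1$, so by ($*$) the vertex $V$ lies in a block of
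type $1$, which is clean. An exit path of $V$ avoids $\bA$, because
$V\notin\An(\bA)$. Its last vertex is therefore a tainted vertex of the boundary,
a contradiction.

\smallskip\noindent\textbf{Step 3: each new block has one color.} Put
$\bW'=\bA\cup\bT_\sigma$. By construction, $\bC$ meets neither $\An(\bA)$ nor
$\An(\bT_\sigma)$. So $\An(\bW')$ contains no vertex of $\De(\bC)$. Hence
$\An(\bW')\setminus\bW'\subseteq\bS\cup\bL\cup\bB$, and all these vertices are
colored.

Let $V\in\An(\bW')$. We claim that $\Fa(V)$ does not contain two different
colors. If $V\notin\An(\bA)$, this holds because $V\notin\bC$. If
$V\in\An(\bA)$, two colors would by ($**$) give a vertex of $\bS\setminus\bB$ and
a vertex of $\bB\cup\sigma^{-1}(1)$ in $\Fa(V)$. Line~\ref{line:close} would then
have added the former to $\bB$. This proves the claim.

Any two vertices of a block of $\bW'$ are linked by a sequence of vertices of the
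block in which consecutive terms lie in the family of one vertex of $\An(\bW')$.
So each block of $\bW'$ has a single color.

\smallskip\noindent\textbf{Step 4: $\bT_\sigma$ is fair.} Since
$\bM\subseteq\bB$, the set $\bT_\sigma$ contains no mediator. Let $\bK$ be a
block of $\bW'$.

\emph{Color 1.} Let $V\in\bK^+$, so that $\Fa(V)$ contains color $1$. If
$V\in\An(\bA)$, the tainted members of $\Fa(V)$ are in $\bB$ and hence outside
$\bW'$. If $V\notin\An(\bA)$, then $V$ is untainted because $V\notin\bC$, and by
(T1) it has no tainted parent. So $\bK$ is clean.

\emph{Color 2.} A latent vertex of $\bK$ has type $2$, so each directed path from
it to $Y$ meets $\bW\subseteq\bW'$. Every other vertex of $\bK$ is in
$\bS\setminus\bB$. It is not a mediator, so each directed path from it to $Y$
meets $\bA$. So $\bK$ is not feeding.

\emph{Color 3.} This occurs only for the weak criterion. Every vertex of $\bK$ is
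latent and lies in an undisturbed block of $\bW$, so it has no child in $\bA$.
Hence $\bK^+\subseteq\bL\cup\bT_\sigma$, and $\bK$ is undisturbed.

Thus $\bT_\sigma$ satisfies the criterion and is output. \qed

\end{document}
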